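# Counting Coalitions

Claude

*Autonomous unpublished manuscript*

# or
# Testing Monotone DNF Requires Polynomially Many Queries

**Abstract**

We study the number of queries needed to test, under the uniform distribution, whether a function $f:\{0,1\}^n\to\{0,1\}$ is a monotone DNF with at most $\ell$ terms. Parnas, Ron and Samorodnitsky gave a tester whose query complexity is polynomial in $\ell$. They asked whether a polylogarithmic dependence is possible if the tester need only reject functions that are far from somewhat larger formulae. We prove that, for absolute constants $\epsilon,c>0$ and infinitely many $\ell$, every tester makes at least $\ell^c$ queries. The bound holds for adaptive testers with two-sided error, even if they need only reject functions that are $\epsilon$-far from every DNF with $\ell^{1+c}$ terms. To our knowledge, the lower bounds proved previously were at most polylogarithmic in $\ell$.

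## 1 Introduction

A parliament passes a bill whenever all members of some registered coalition vote for it. The register is secret, but the law limits it to $\ell$ coalitions. An auditor may stage mock votes and observe their outcomes. After a successful vote she can switch supporters off until she has isolated a coalition. She might then estimate how often this coalition is the one that carries a bill. If a typical coalition accounts for a thousandth of the successful votes, then about a thousand coalitions should explain the parliament's behavior. Can she check the law in some such way, without reading a substantial part of the register?

This is the problem of testing whether a Boolean function is an $\ell$-term monotone DNF. Parnas, Ron and Samorodnitsky [PRS01] solved it with $\tilde O(\ell^4/\epsilon^3)$ queries, where $\epsilon$ is the distance parameter. Their tester isolates the terms one at a time. Later testers, which reduce the cost to $\tilde O(\ell/\epsilon)$ [Bsh20], also learn the formula in an implicit form.

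A tester that only sampled a few terms could be exponentially cheaper. In their concluding section, Parnas, Ron and Samorodnitsky ask whether a polylogarithmic dependence on $\ell$ is possible when rejection is required only for functions far from formulae with $C\ell$, or perhaps $\ell^C$, terms.

### 1.1 Our Results

We show that the polynomial dependence on $\ell$ in their theorem is necessary. There are absolute constants $\epsilon,c>0$ such that the following hold for infinitely many $\ell$.

- Every tester for $\ell$-term monotone DNF with distance parameter $\epsilon$ makes at least $\ell^c$ queries.
- The same is true if the tester need only reject functions that are $\epsilon$-far from every DNF, monotone or not, with $\ell^{1+c}$ terms.

This answers the question of [PRS01] negatively for every constant-factor relaxation, and for polynomial relaxations with exponent close to 1. Our contribution is a lower bound, and we give no faster tester. The exponent $c$ is small and is not optimized. The restriction to infinitely many $\ell$ comes from the block lengths of the codes we use.

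**Techniques.** The auditor's estimate fails if a term is responsible for many distant clusters of inputs and she can find only one of them. We construct formulae in which this happens.

A bounded-degree graph first organizes the inputs satisfying a term into clusters, indexed by the words of a locally testable code. We call these words *cells*. A secret key designates exponentially many cells as *holes*. The other cells are hidden under a monotone function that we call a *screen*. The screen has negligible measure, because many terms overlap heavily beneath it. A multiplication property of the code lets us arrange this overlap without letting the tester move from one term to another.

In a positive instance, each term serves all of its holes. A negative instance has many more terms, each serving a single hole. The two look alike to a tester that never finds a second hole of the same term.

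### 1.2 Related Work

**Testing DNF.** The journal version of [PRS01] uses $\tilde O(\ell^2/\epsilon)$ queries [PRS02]. Testing by implicit learning [DLM+07] led to bounds of $\tilde O(\ell/\epsilon^2)$ [CGM11] and $\tilde O(\ell/\epsilon)$ [Bsh20].

For general DNF, a lower bound of $\Omega(\log\ell)$ appears in [CGM11, BBM12]. For monotone DNF, bounds of the form $(\log\ell)^{\Omega(1)}$ follow from lower bounds for testing monotonicity [BB16, CWX17]. Bshouty [Bsh20] remarks that near-optimality of his DNF testers follows from Sağlam's lower bounds [Sağ18]. Those concern parities and juntas on $k$ variables, which can require $2^{k-1}$ terms, and we know of no reduction that extracts a bound polynomial in $\ell$ from them.

**Codes.** Our main external ingredient is the recent construction of good locally testable codes with a multiplication property [MLTC26]. Related codes were constructed by Gay and Jeronimo [GJ26]. Our use of multiplication codes is inspired by packed secret sharing [FY92] and by the inner-product protocols of [AW09, Rub18].

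**Other borrowed ideas.** Our graph is the conflict graph of [FGL+96], with the degree reduction of [PY91]. We raise the measure of a function by taking disjoint copies, as in the tribes function [BL89]. Random terms, together with a modification that makes atypical queries uninformative, appear in [BB16, CWX17].

### 1.3 Organization

Section 2 contains preliminaries. Section 3 derives two combinatorial tools from the codes. Section 4 defines the hard functions, and Section 5 proves the lower bound.

## 2 Preliminaries

**Definition 1 (DNF and distance)** *An $\ell$-term DNF is a disjunction of at most $\ell$ conjunctions of literals. It is* monotone *if no variable is negated. A function is* $\epsilon$-far *from a class if it differs from every member of the class on more than an $\epsilon$-fraction of $\{0,1\}^n$.*

**Definition 2 (Relaxed testers)** *An $(\ell,\ell',\epsilon)$-tester is a randomized, possibly adaptive algorithm with query access to $f$. With probability at least $2/3$, it accepts if $f$ is an $\ell$-term monotone DNF, and rejects if $f$ is $\epsilon$-far from every $\ell'$-term DNF.*

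An ordinary tester for $\ell$-term monotone DNF is an $(\ell,\ell',\epsilon)$-tester for every $\ell'\ge\ell$.

We write $x*y$ for the coordinatewise product of two vectors. We use the following part of [MLTC26, Theorem 1.3].

**Theorem 1 ([MLTC26])** *There are a finite field $\mathbb F$ of size $q$, a constant $0<\alpha<1$, and, for infinitely many $N$, linear codes $C_1,C_2,C_3\subseteq\mathbb F^N$ with the following properties.*

1. *If $x\in C_1$ and $y\in C_2$, then $x*y\in C_3$.*
2. *Each code has dimension and minimum distance at least $\alpha N$.*
3. *$C_1$ has a test that reads $O(1)$ coordinates, always accepts codewords, and rejects a word at relative distance $d$ from $C_1$ with probability $\Omega(d)$.*
4. *$C_2$ is invariant under a transitive group of coordinate permutations.*

Throughout, $N$ is a sufficiently large length from this family, and constants are independent of $N$. Call $J\subseteq[N]$ *free* if the projection of $C_2$ to $J$ is all of $\mathbb F^J$.

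**Claim 1** *Every $X\subseteq[N]$ contains a free set of size at least $\alpha|X|$.*

**Proof:** Take a free set of size $\dim C_2$ and apply a random element of the transitive group. The image is free, and its expected intersection with $X$ has size at least $\alpha|X|$. ■

We also use standard facts about a Poisson process $\mathcal P$ with finite intensity measure $\Lambda$ [LP17]. Its restrictions to disjoint sets are independent Poisson processes. The statistical distance between two such processes is at most the $L_1$ distance between their intensities. Finally, the *Mecke formula* states that, for nonnegative $F$,
$$\mathbf E\sum_{B\in\mathcal P}F(B,\mathcal P-B)=\int \mathbf E\,F(B,\mathcal P)\,d\Lambda(B).$$

## 3 Cells and Holes

Let $t=\lceil2/\alpha\rceil$, $\Gamma=\mathbb F^t$ and $V=C_1^t$. A *cell* is an element $\mu=(\mu_1,\dots,\mu_t)$ of $V$. We regard it both as a word in $\Gamma^N$ and as the set $\{(j,\mu(j)):j\in[N]\}$.

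**Definition 3 (Thick and thin sets)** *Let $P\subseteq[N]\times\Gamma$. An index $j$ is* empty *if $P$ contains no pair $(j,\gamma)$, and* crowded *if it contains at least two. The set $P$ is* thick *if at most $\alpha N/4$ indices are empty and more than $\alpha N/4$ are crowded. Otherwise it is* thin. *It* lies on *a cell $\mu$ if it is thin and $|P\cap\mu|\ge(1-\alpha/4)N$.*

Subsets of thin sets are thin. A set lies on at most one cell: if it lay on two, it would have at most $\alpha N/4$ empty indices and at least $\alpha N/2$ crowded ones, and so would be thick.

**Definition 4 (Keys and holes)** *A* key *is a pair $(a,v)\in C_2^t\times V$. Its* holes *are the cells in $v+K_a$, where*
$$K_a=\Big\{x\in V:\ \sum_{i=1}^t a_i*x_i=0\Big\}.$$

**Claim 2** *For every $a$ we have $|K_a|\ge2^N$. For every nonzero $x\in V$ we have $\Pr_a[x\in K_a]\le2^{-\alpha^2N}$.*

**Proof:** The space $V$ has dimension at least $2N$, and $K_a$ is defined by $N$ linear equations. If $x_i\ne0$, then its support contains a free set of size at least $\alpha^2N$. On this set $a_i*x_i$ is uniform and independent of the other summands. ■

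The first of our two tools is a family of labelings that are all distinct on a hole, but overlap heavily on every other cell. For $g:[N]\times\Gamma\to\Sigma$, let $g(\mu)$ denote the word $(g(j,\mu(j)))_{j\in[N]}$.

**Lemma 3** *There is a constant $\delta>0$ such that the following holds for arbitrarily large constant-size alphabets $\Sigma$. There is a code $S\subseteq\Sigma^N$ of distance at least $\alpha N$ and size at most $|\Sigma|^{\alpha N/32}$. For every key there are functions $g_\tau:[N]\times\Gamma\to\Sigma$, for $1\le\tau\le|S|$, such that:*

1. *$g_\tau(\mu)\in S$ for every $\tau$ and every cell $\mu$.*
2. *If $\mu$ is a hole, then the words $g_\tau(\mu)$ are distinct.*
3. *If $\mu$ is not a hole, then there are at most $|S|\,|\Sigma|^{-\delta N}$ different words $g_\tau(\mu)$.*
4. *If $\tau\ne\tau'$, then $g_\tau$ and $g_{\tau'}$ differ on at least $\alpha N/8$ elements of every thick set.*

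The second tool is a graph whose large independent sets are close to cells. Let $\mathrm{ed}(P)$ denote the number of edges inside a vertex set $P$.

**Lemma 4** *For every constant $\rho>0$ there are constants $D\in\mathbb N$ and $0<\sigma<1$, an integer $m$, and a graph $H$ of maximum degree at most $D$ on a set $U\supseteq[N]\times\Gamma$ of size $O(N)$, with the following properties. We call the vertices in $[N]\times\Gamma$* main *vertices.*

1. *Every cell is the main part of an independent set of size $m$.*
2. *If $|P|\ge m-\sigma N$ and $\mathrm{ed}(P)\le\sigma N$, then the main part of $P$ has symmetric difference at most $\rho N$ with some cell.*
3. *For every $x\in V$, some automorphism of $H$ maps each $(j,\gamma)$ to $(j,\gamma+x(j))$.*

### 3.1 Proof of Lemma 3

Repeated use of Claim 1 gives a constant number of disjoint free sets $J$ that cover all but $\alpha N/2$ coordinates. For each of them, fix a map $E_J:\mathbb F^N\to C_2$ such that $E_J(y)$ agrees with $y$ on $J$ and depends only on $y|_J$. Let $c_1$ be the number of pairs $(J,\xi)$ with $\xi\in\mathbb F\setminus\{0\}$.

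For a large enough constant $c_2$, there is a map
$$\Delta=(\Delta_1,\dots,\Delta_{c_2}):C_3^{c_1}\to C_2^{c_2}$$
whose values at any two distinct arguments, viewed as words over $\mathbb F^{c_2}$, agree on fewer than $\alpha N/8$ indices. Indeed, choose $\Delta$ at random. By Claim 1, two given values agree on a given set of at least $\alpha N/8$ indices with probability at most $q^{-c_2\alpha^2N/8}$. There are at most $q^{2c_1N}2^N$ such events.

We first build functions with values in $\mathbb F^{c_0}$, where $c_0=c_1+tc_2$. An index $\tau$ consists of $s=(s_{J,\xi})\in C_3^{c_1}$ and $s'=(s'_{i,k})\in C_3^{tc_2}$. The components of $g_\tau(j,\gamma)$ are
$$s_{J,\xi}(j)-\xi\sum_{i=1}^t(\gamma_i-v_i(j))\cdot E_J(a_i*s_{J,\xi})(j) \tag{1}$$
for each $(J,\xi)$, and
$$s'_{i,k}(j)+\gamma_i\cdot\Delta_k(s)(j) \tag{2}$$
for each $i\in[t]$ and $k\in[c_2]$. By the multiplication property, $g_\tau(\mu)\in C_3^{c_0}$ for every cell $\mu$.

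Fix $\mu$, and put $x=\mu-v$ and $d=\sum_i a_i*x_i\in C_3$. At an index $j\in J$, component (1) of $g_\tau(\mu)$ equals
$$s_{J,\xi}(j)\,(1-\xi d(j)). \tag{3}$$

Suppose that $\mu$ is a hole, so that $d=0$. Then (3) reveals $s_{J,\xi}|_J$. This determines the sum in (1), and hence all of $s_{J,\xi}$. Once $s$ is known, (2) reveals $s'$. This proves Item 2.

Otherwise $d$ has weight at least $\alpha N$. Hence, for some $J,\xi,i$, the set
$$X=\{j\in J:\ \xi d(j)=1,\ x_i(j)\ne0\}$$
has size at least $\alpha N/(2c_1t)$. By (3), component $(J,\xi)$ of every $g_\tau(\mu)$ vanishes on $X$. On the other hand, $C_3\supseteq x_i*C_2$ projects onto $\mathbb F^X$. So the words $g_\tau(\mu)$ occupy at most a $q^{-\alpha N/(2c_1t)}$ fraction of $C_3^{c_0}$.

Next consider two distinct indices and a thick set. If their parts $s$ differ, then their values of $\Delta$ differ at all but $\alpha N/8$ indices $j$. At each such $j$, the components (2) agree for at most one $\gamma$. The crowded indices therefore supply at least $\alpha N/8$ disagreements. If only the parts $s'$ differ, then at $\alpha N$ or more indices the functions differ for every $\gamma$. At least $3\alpha N/4$ of these indices are nonempty. This proves Item 4.

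Finally, take the direct product of $r$ copies of this construction with the same key, and let $S=C_3^{rc_0}$. Embed $\mathbb F^{rc_0}$ in an alphabet $\Sigma$ of size $q^{rc_0\lceil32/\alpha\rceil}$. All the assertions hold, for every $r$, with $\delta=\alpha/(2c_1tc_0\lceil32/\alpha\rceil)$. ■

### 3.2 Proof of Lemma 4

For each outcome of the coins of the test for $C_1$, let $K$ be the constant-size set of coordinates that it may read. The test accepts $y$ whenever $y|_K\in C_1|_K$. Sample $O(N)$ such sets. By a Chernoff bound and a union bound over $\mathbb F^N$, we may assume that every word at distance at least $\rho N/(4t)$ from $C_1$ violates this condition for at least $N$ sampled sets.

Call the sampled sets and the $N$ singletons *views*, and let $m$ be their number. A sampled view $K$ has a vertex for every assignment in $V|_K$. The view $\{j\}$ has the main vertices $(j,\gamma)$. The vertices of each view form a clique.

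For every $j$, place on the views containing $j$ a bounded-degree expander with edge expansion at least 1. If two views are adjacent in this expander, join those of their vertices that disagree at $j$. The resulting graph $H$ has $O(N)$ vertices and bounded degree. The restrictions of a cell give Item 1. Adding the restrictions of $x$ gives Item 3.

For Item 2, delete at most $\sigma N$ vertices of $P$ to make it independent. Then all but $2\sigma N$ views have a vertex. Call the other views *missing*. Let $y(j)$ be the plurality value given to $j$ by the remaining vertices.

In the expander for $j$, the views giving any one other value form at most half of the views, and all edges leaving them end in missing views. So the number of views dissenting at $j$ is at most a constant times the number of missing views containing $j$. Summing over $j$, only $O(\sigma N)$ views are missing or disagree with $y$.

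If $\sigma$ is small enough, each of the $t$ components of $y$ is therefore within $\rho N/(4t)$ of $C_1$. Thus $y$ is within Hamming distance $\rho N/4$ of a cell. The main part of $P$ differs from this cell in at most $\rho N/2+O(\sigma N)\le\rho N$ elements. ■

## 4 The Hard Functions

We fix constants in the following order.

1. Take $\delta$ from Lemma 3, and apply Lemma 4 with $\rho=\min(\alpha/4,\delta/2)$. Put $\eta=\sigma/(D(D+2))$.
2. Choose an integer $c_3$ with $c_3\eta N\ge2|U|$. Put $c_4=c_3(D+1)+1$ and $\eta'=\min(\eta,\delta/(4c_4))$.
3. Choose $\lambda_0$ with $\lambda_0^{\eta'N}\ge2^{3|U|}$.
4. Choose $\Sigma$ in Lemma 3 sufficiently large in terms of the preceding constants. In particular, $|\Sigma|\ge3\lambda_0$. Put $\kappa=|\Sigma|^{c_3}$ and $L=\kappa^{D+1}|\Sigma|=|\Sigma|^{c_4}$.
5. Choose an integer $b\ge1$ such that $\pi=1/(2^b-1)$ and $\lambda=\pi L$ satisfy $\lambda_0\le\lambda\le3\lambda_0$.

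Three further parameters, $\nu$, $R$ and $w$, depend on $N$ and are fixed in Section 4.3.

### 4.1 Blocks and Templates

The variables are divided into $R$ disjoint *blocks*. We describe one block.

A *label* consists of $D+1$ *slots* with values in $[\kappa]$ and a *tag* in $\Sigma$. There are thus $L$ labels. At each vertex of $H$, assign a different slot to each incident edge.

For every vertex and every label, the block has a group of $b$ variables, called a *gate*. These make up $M=bL|U|$ variables. The block also has $2^w$ *tribes*, each consisting of $w$ further variables. A tribe is *satisfied* if all its variables equal 1.

For an assignment $u\in\{0,1\}^M$ to the gates, let $Z(u)$ be the set of gates whose variables are all 0.

**Definition 5 (Patterns and templates)** *A set $Z$ of gates is* consistent *if it has at most one gate at each vertex, and its labels at adjacent vertices agree in the slots assigned to their common edge. Its* pattern *is the set of vertices at which it has a gate. A* template *is a consistent set with pattern $U$.*

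*A pattern $P$ is* low *if $D|P|-\mathrm{ed}(P)\le D(m-\eta N)$. If it is not low, then it is* regular *when $|P|\le m+(D+1)\eta N$, and* high *otherwise.*

We apply Definition 3 to a pattern through its main part. When we call $Z$ low, regular, thin, and so on, we mean that it is consistent and that its pattern has this property.

Since degrees are at most $D$, subsets of low patterns are low. A pattern that is not low satisfies
$$|P|>m-\eta N\qquad\text{and}\qquad \mathrm{ed}(P)<D(|P|-m+\eta N). \tag{4}$$
By Lemma 4, every regular pattern therefore lies on a cell, and has at most $\rho N$ main vertices outside that cell.

For uniform $u$ we have $\Pr[Z(u)=Z]=p_0\pi^{|Z|}$, where $p_0=(1+\pi)^{-L|U|}\ge e^{-\lambda|U|}$. There are $L^{|P|}\kappa^{-\mathrm{ed}(P)}$ consistent sets with pattern $P$, and a uniformly random template restricts to a uniformly random one of them. In particular,
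$$\Pr_u[Z(u)\text{ is consistent with pattern }P]=p_0\lambda^{|P|}\kappa^{-\mathrm{ed}(P)}. \tag{5}$$
Let $G=p_0\lambda^m$ be the value of (5) for an independent set of size $m$.

A *selection* for a template $W$ chooses one variable from every gate outside $W$. It is *satisfied* if all these variables equal 1. Let $p(u,W)$ be the fraction of selections for $W$ that $u$ satisfies. This fraction is positive exactly when $Z(u)\subseteq W$, and it is then at least $2^{-M}$. A *term for $W$* is the conjunction of the variables of one selection and one tribe.

### 4.2 Bundles

A random *bundle* in a block is generated as follows.

1. Choose, uniformly and independently, a key $(a,v)$, a *base* template, and a permutation $\psi_e$ of $\Sigma$ for every main vertex $e$.
2. For each $\tau\le|S|$, form a template $W_\tau$ from the base by replacing the tag of every main vertex $e$ with $\psi_e(g_\tau(e))$.
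3. Independently for each $\tau$ and each tribe, draw a Poisson number, with mean $\nu$, of uniform selections for $W_\tau$. The resulting terms are the *entries* in the *list* of $\tau$. Declare each entry *kept* independently with probability $1/2$.
4. Choose the *open* cells. In the **positive** case, all holes are open with probability $1/|K_a|$, and otherwise no cell is open. In the **negative** case, $v$ is the only open cell.

Each $W_\tau$ is uniform and independent of the key and the open cells. In both cases every open cell is a hole, and
$$\Pr[\mu\text{ is open}\mid a]=1/|V|\qquad\text{for all }a\text{ and }\mu. \tag{6}$$

**Definition 6 (Screens)** *A consistent set $Z$* fits *a bundle if its labels agree with those of the base, except possibly in the tags of main vertices. It* shows *the word $s\in S$ on $\mu$ if it fits, lies on $\mu$, and has tag $\psi_e(s(j))$ at every vertex $e=(j,\mu(j))$ of its pattern.*

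*The* screen *of the bundle consists of the thin fitting sets that either lie on no cell, or show some word $g_\tau(\mu)$ on a cell $\mu$ that is not a hole.*

By the distance of $S$, a set shows at most one word. The screen is closed under taking subsets, since a subset of a thin set $Z$ can lie on a cell only if $Z$ lies on that cell.

Let $x$ be an input, and let $Z$ be its set of zero gates in the block of a bundle $B$. Define $\phi_B(x)$ as follows.

- $\phi_B(x)=1$ if $Z$ is in the screen, or if $Z$ lies on an open cell and $x$ satisfies a kept entry.
- $\phi_B(x)=2$ if $Z$ is thick, some cell is open, and $x$ satisfies a kept entry.
- $\phi_B(x)=0$ otherwise.

**Definition 7 (The two distributions)** *Independently in each block, draw a Poisson number, with mean $L^m/|S|$, of independent bundles. Set $f(x)=1$ if the zero set of some block is low, or if $\phi_B(x)\ne0$ for some bundle $B$. Otherwise set $f(x)=0$. Let $\mathcal D_+$ and $\mathcal D_-$ be the distributions of $f$ in the positive and negative cases.*

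The next claim says that the screens have negligible measure. For one block, let $\mathrm{scr}(u)$ be the probability, over its bundles, that $Z(u)$ is low, or belongs to some screen, or is high and fits some bundle.

**Claim 5** $\mathbf E_u[\mathrm{scr}(u)]\le2^{-2N}G$.

**Proof:** There are $2^{|U|}$ patterns, so it suffices to show that each pattern $P$ contributes at most $2^{-3|U|}G$.

Suppose $P$ is low. Since $\kappa\ge\lambda\ge1$, the probability (5) is at most $p_0\lambda^{|P|-\mathrm{ed}(P)/D}\le G\lambda^{-\eta N}$. If instead $|P|\le m-\eta'N$, then (5) is at most $G\lambda^{-\eta'N}$. Both bounds suffice, by the choice of $\lambda_0$.

Suppose $P$ is high. At most $|\Sigma|^{|U|}$ sets with pattern $P$ fit a given bundle. Since $\pi\le1/\kappa$, the contribution is at most
$$L^m|\Sigma|^{|U|}p_0\pi^{m+\eta N}\le G|\Sigma|^{|U|}\kappa^{-\eta N}\le G|\Sigma|^{-|U|}.$$

In the remaining case, $P$ is regular and $|P|>m-\eta'N$. By Item 3 of Lemma 3, a screen contains at most $|S|\,|\Sigma|^{-\delta N+\rho N}$ sets with pattern $P$. Since $1/\pi\le L$, the contribution is at most
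$$L^m|\Sigma|^{-\delta N/2}p_0\pi^{m-\eta'N}\le G|\Sigma|^{-\delta N/2}L^{\eta'N}\le G|\Sigma|^{-\delta N/4}.$$
The last two bounds suffice when $\Sigma$ is large. ■

### 4.3 Choosing the Density of Terms

The lists should be long enough to outweigh the screens, and short enough that many inputs satisfy only one entry. For $\nu>0$, define
$$h_\nu(u)=\frac{L^m}{|V|}\,\mathbf E_W\big[\min(1,\nu p(u,W))\big]$$
if $Z(u)$ is regular, and $h_\nu(u)=0$ otherwise. Here $W$ is a uniform template. Put $\Phi(\nu)=\mathbf E_u[\min(1,h_\nu(u))]$.

**Claim 6** *There are a constant $0<\beta<1/2$ and a value $\nu>0$ such that $\Phi(\nu)\ge2^{-N}G$ and $\Phi(\nu/2)\le2^{-\beta}\Phi(\nu)$.*

**Proof:** Let $\nu_0=2^M$. Item 1 of Lemma 4 gives $|V|$ regular patterns, each of probability $G$, on which $h_{\nu_0}=1/|V|$. Hence $\Phi(\nu_0)\ge G$. Also, $\Phi(\nu)\le\nu L^m$ for every $\nu$.

Choose a constant $C\ge1$ such that $\nu_0$, $L^m$ and $1/G$ are at most $2^{CN}$, and put $\beta=1/(7C)$. Let $\nu$ maximize $\Phi(\nu)\nu^{-\beta}$ over $\{\nu_02^{-i}:i\ge0\}$. The maximum exists because this quantity tends to zero with $\nu$. Maximality gives the second inequality.

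It also gives $\nu^{1-\beta}L^m\ge G\nu_0^{-\beta}$, so $\nu\ge2^{-6CN}$. Therefore $\Phi(\nu)\ge G(\nu/\nu_0)^\beta\ge2^{-N}G$. ■

Fix this $\nu$ and write $\Phi=\Phi(\nu)$. By (5), $\Phi\le\big((1+\pi L)/(1+\pi)^L\big)^{|U|}=o(1)$. Set
$$R=\lfloor1/(4\Phi)\rfloor,\qquad w=N+M+\lceil\log_2R\rceil.$$
Then
$$\frac15\le R\Phi\le\frac14,\qquad R\le2^Ne^{3\lambda_0|U|},\qquad w=O(N). \tag{7}$$

## 5 The Lower Bound

**Theorem 2** *There are absolute constants $\epsilon,c>0$ such that, for infinitely many $\ell$, every $(\ell,\ell^{1+c},\epsilon)$-tester makes at least $\ell^c$ queries. This holds already for functions of $\mathrm{poly}(\ell)$ variables.*

We derive the theorem from two lemmas, which are proved in Sections 5.1 and 5.2.

**Lemma 7** *There are a constant $\epsilon_0>0$ and an integer $\ell=2^{\Theta(N)}$ such that:*

1. *With probability at least $1-\epsilon_0/5$, a function drawn from $\mathcal D_+$ is an $\ell$-term monotone DNF.*
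2. *With probability at least $\epsilon_0-o(1)$, a function drawn from $\mathcal D_-$ is $\epsilon_0/8$-far from every DNF with at most $\ell2^{N/2}$ terms.*

**Lemma 8** *The acceptance probabilities of a $Q$-query algorithm under $\mathcal D_+$ and $\mathcal D_-$ differ by at most $Q^3\,2^{-\Omega(N)}$.*

**Proof of Theorem 2:** Let $\epsilon=\epsilon_0/8$, and choose $c$ so that $\ell^c\le2^{N/2}$. A constant number of repetitions reduces the error of the tester to $\epsilon_0/10$. By Lemma 7, its acceptance probabilities under the two distributions then differ by at least $3\epsilon_0/5-o(1)$. By Lemma 8 it makes $2^{\Omega(N)}$ queries, which is at least $\ell^c$ if $c$ is small enough. The number of variables is $n=R(M+w2^w)=2^{O(N)}$. ■

### 5.1 Analysis of the Number of Terms

**Definition 8 (Cores)** *Let $Y$ be a selection for $W$, and let $\mu$ be a cell. The* core *of $(Y,\mu)$ is the set of $u$ such that $u$ satisfies $Y$, the set $Z(u)$ is regular and lies on $\mu$, $\nu p(u,W)<2$, and $h_{\nu/2}(u)<1$.*

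**Claim 9** *All cores have the same measure $\omega$.*

**Proof:** We may permute the variables within a gate. We may also permute the values of a vertex's tag, of an unassigned slot, or of the two slots of an edge simultaneously. These operations preserve patterns, consistency, $p$ and $h_{\nu/2}$. They act transitively on pairs consisting of a template and a selection for it.

An automorphism from Item 3 of Lemma 4 also induces a permutation of the variables, by carrying the slots of each edge to those of its image. It preserves consistency, regularity, $p$ and $h_{\nu/2}$, and translates the cell on which a set lies. Together, these permutations map any core to any other. ■

Define
$$h'(u)=\frac{L^m}{|V|}\,\mathbf E_W\big[\nu p(u,W)\cdot\mathbf 1[\nu p(u,W)<2]\big]$$
if $Z(u)$ is regular and $h_{\nu/2}(u)<1$, and $h'(u)=0$ otherwise. Summing over cells and averaging over selections gives $\mathbf E[h']=L^m\nu\omega$.

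**Claim 10** *We have $h'<2$ everywhere, and $\beta\Phi\le L^m\nu\omega\le2\Phi$.*

**Proof:** Wherever $h'\ne0$ we have $h'\le2h_{\nu/2}<2$. Hence $h'\le2\min(1,h_\nu)$, which gives both upper bounds.

For $y\ge0$ we have $\min(1,y)-\min(1,y/2)\le(y/2)\mathbf 1[y<2]$. It follows that
$$\min(1,h_\nu)-\min(1,h_{\nu/2})\le h'/2,$$
since the left side vanishes when $h_{\nu/2}\ge1$. By Claim 6, $\mathbf E[h']\ge2(1-2^{-\beta})\Phi\ge\beta\Phi$. ■

In particular, cores are nonempty, so $\omega\ge2^{-M}$. Put
$$A=2^w/\omega,\qquad\epsilon_0=\beta/4000,\qquad\ell=\lceil10A2^{-N}/\epsilon_0\rceil.$$
Then $\ell=2^{\Theta(N)}$.

Consider now the negative case, before the coins that keep entries are tossed. Let $T$ be an entry with selection $Y$, in a bundle whose open cell is $v$. Call an input $x$ *private to $T$* if the following hold.

1. In the block of $T$, its gate assignment $u$ is in the core of $(Y,v)$.
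2. The tribe of $T$ is the only satisfied tribe in that block.
3. We would have $f(x)=0$ if every entry other than $T$ were kept and $T$ were not.

Different entries have disjoint private sets, each of measure at most $\omega2^{-w}=1/A$. On the private set of $T$, the function $f$ equals the coin of $T$. Let $\Pi$ be the total measure of the private sets.

**Claim 11** $\Pr[\Pi\ge\epsilon_0]\ge\epsilon_0$.

**Proof:** Suppose that all entries are kept, and choose $x$ uniformly. We first bound the probability that a given block makes $f(x)=1$. Apart from the event counted by $\mathrm{scr}$, this requires a regular $Z(u)$ and a satisfied entry in a bundle that is open at its cell. If $j$ tribes are satisfied, then by (6) this has probability at most $j\min(1,h_\nu(u))$. Since $\mathbf E[j]=1$, the total probability is at most $\mathbf E[\mathrm{scr}]+\Phi\le2\Phi$. By (7), with probability at least $1/2$, no block other than a specified one makes $f(x)=1$.

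Now fix a block and its gate assignment $u$. Exactly one tribe is satisfied with probability $(1-2^{-w})^{2^w-1}\ge1/e$. Given this, the expected number of entries satisfying the first two conditions is $h'(u)$.

Apply the Mecke formula to the bundle of such an entry, and then to its list. The rest of the list contains no satisfied entry with probability $e^{-\nu p(u,W)}\ge e^{-2}$. Since $v$ is a hole, $Z(u)$ is not in the screen of this bundle. By Item 2 of Lemma 3, it is contained in no other template of the bundle.

The other bundles of the block form an independent copy of the original process. The number of them that are open at $v$ and have a satisfied entry is Poisson, with mean at most $h_\nu(u)\le2h_{\nu/2}(u)<2$. So they all vanish on $x$ with probability at least $e^{-2}-\mathrm{scr}(u)$.

By Claims 5, 6 and 10,
$$\mathbf E[\Pi]\ge\frac{R}{2e^3}\,\mathbf E_u\big[h'(u)(e^{-2}-\mathrm{scr}(u))\big]\ge\frac{R\Phi}{2e^3}\big(e^{-2}\beta-2^{1-N}\big)\ge2\epsilon_0.$$
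The claim follows because $\Pi\le1$. ■

**Proof of Lemma 7:** Consider the positive case. In each block, the low sets and the screens form a family closed under taking subsets. They therefore define a monotone function of $M$ variables, which has at most $2^M$ terms.

Suppose $x$ satisfies a kept entry of a bundle $B$ whose holes are open. Then $Z\subseteq W_\tau$ for some $\tau$. This set is thick, or lies on a hole, or belongs to the screen. In each case $\phi_B(x)\ne0$. Hence $f$ is exactly the disjunction of the $R$ monotone functions above and the kept entries of the bundles with open holes.

By Claims 2 and 10, the expected number of terms is at most
$$R2^M+2^{-N}RL^m\nu2^{w-1}\le A2^{-N}+R\Phi A2^{-N}\le2A2^{-N}.$$
Item 1 follows from Markov's inequality.

In the negative case, condition on everything except the coins of the entries, and assume that $\Pi\ge\epsilon_0$. Fix any Boolean function $g$. The measures of its disagreements with $f$ on the different private sets are independent. Their expectations sum to $\Pi/2$, and the squares of their ranges sum to at most $\Pi/A$. By Hoeffding's inequality,
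$$\Pr[\mathrm{dist}(f,g)\le\epsilon_0/4]\le\exp(-\epsilon_0A/8).$$

Let $\ell'=\ell2^{N/2}$. Deleting the terms wider than $\log_2(8\ell'/\epsilon_0)=O(N)$ changes an $\ell'$-term DNF on at most an $\epsilon_0/8$ fraction of the inputs. Since $n=2^{O(N)}$, the number of formulae that can remain is $\exp(O(\ell'N^2))=\exp(o(A))$. A union bound and Claim 11 give Item 2. ■

### 5.2 Analysis of the Queries

A query with a low zero set in some block is always answered by 1. We may therefore restrict attention to the set $X$ of all other inputs. The bundles of all blocks form a Poisson process. Denote its intensity by $\Lambda_+$ in the positive case and by $\Lambda_-$ in the negative case.

When $\phi_B(x)=1$, we will hand the algorithm a *clue* about $B$. Clues have the same intensity in both cases, and they predict the value of $B$ on any other query. Let $\zeta=2\cdot2^{-\alpha^2N}$.

**Claim 12** *For every $x\in X$, the set $\mathcal E(x)=\{B:\phi_B(x)=1\}$ can be partitioned into sets $\mathcal E(x,k)$, indexed by clues $k$, where each clue determines a function $\hat\phi_k:X\to\{0,1,2\}$ and:*

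1. $\Lambda_+(\mathcal E(x,k))=\Lambda_-(\mathcal E(x,k))$.
2. *For every $x'\in X$,*
$$\Lambda_\pm\{B\in\mathcal E(x,k):\phi_B(x')\ne\hat\phi_k(x')\}\le\zeta\,\Lambda_\pm(\mathcal E(x,k)).$$
3. $\Lambda_\pm\{B:\phi_B(x)=2\}\le\zeta$.

**Proof:** Let $Z$ and $Z'$ be the zero sets of $x$ and $x'$ in the block of $B$. Every clue includes the block and the base. It predicts 0 if $Z'$ does not fit. It predicts 1 if $Z'$ fits, is thin, and lies on no cell. These predictions are always correct. The rest of the clue, and its predictions for the other fitting sets $Z'$, depend on $Z$.

(a) *$Z$ lies on no cell.* The clue contains nothing more, and predicts 0.

(b) *$Z$ shows a word $s$ on a cell $\mu$ that is not a hole.* The clue contains $\mu$ and the tags $\psi_e(s(j))$ for all $e=(j,\mu(j))$. It predicts 1 if $Z'$ shows $s$ on $\mu$, and 0 otherwise.

(c) *$Z$ lies on an open cell $\mu$.* By Item 2 of Lemma 3, a unique $\tau$ has $Z\subseteq W_\tau$. The clue contains $\mu$, the template $W_\tau$, and its kept entries. If $Z'$ lies on $\mu$ or is thick, the prediction is the value of $\phi_B(x')$ computed from these entries alone. If $Z'$ lies on $\mu'\ne\mu$, the prediction is 1 when $Z'$ shows $g_\tau(\mu')$ on $\mu'$, and 0 otherwise. This condition can be read from $W_\tau$.

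In cases (a) and (b), membership in $\mathcal E(x,k)$ does not depend on which cells are open. In case (c), the cell $\mu$ is open with probability $1/|V|$ under both distributions. Given the key and the open cells, the joint law of the base, $W_\tau$ and its list is always the same. This proves Item 1. Together with (6), it also shows that $a$ is uniform conditioned on a clue of type (c). By Claim 2, a given cell $\mu'\ne\mu$ is then a hole with probability at most $2^{-\alpha^2N}$.

Apart from that event, a prediction can fail in only two ways. Either $Z'$ shows a word that the clue does not account for, or $Z'$ is thick and is contained in a template that the clue does not account for. In either situation there are at most $|S|$ candidates.

Condition further on the key and the open cells, on $s$ in case (b), and on $\tau$ in case (c). The permutations $\psi_e$ remain independent, and each is uniform subject to at most one prescribed value. We check that each candidate requires at least $\alpha N/8$ of them to take a specified value at an argument that has not been prescribed.

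- In case (a) nothing is prescribed, and the candidate involves at least $(1-\alpha/4)N$ vertices.
- In case (b), a different word on $\mu$, or any word on a different cell, gives at least $3\alpha N/4$ such vertices. This follows from the distances of $S$ and $V$. A thick pattern has more than $\alpha N/4$ main vertices outside $\mu$.
- In case (c), a word other than $g_\tau(\mu')$ on any cell $\mu'$ gives at least $3\alpha N/4$ such vertices. For a thick pattern and $\tau'\ne\tau$, use Item 4 of Lemma 3.

The probability that some candidate succeeds is therefore at most
$$|S|\,(|\Sigma|-1)^{-\alpha N/8}\le|\Sigma|^{-\alpha N/32}\le2^{-N}.$$
This proves Item 2.

For Item 3, suppose that the zero set of $x$ in some block is thick, with pattern $P$. It is neither low nor regular, so $y=|P|-m>(D+1)\eta N$. By (4), the expected number of templates in this block that contain it is
$$L^{m-|P|}\kappa^{\mathrm{ed}(P)}\le\kappa^{-(D+1)y+D(y+\eta N)}\le\kappa^{-\eta N}.$$
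By (7), the sum over all blocks is at most $2^Ne^{3\lambda_0|U|}\kappa^{-\eta N}$. This is at most $2^{-N}$, since $\Sigma$ was chosen after $\lambda_0$. ■

A single query may hit exponentially many bundles, so we cannot reveal all of their clues. We reveal just enough to justify the answer.

**Proof of Lemma 8:** We may assume that the algorithm is deterministic. Put $z=\ln(1/\zeta)$. We prove the bound $O(Q^3\zeta z)$, and may assume that $Q^3\zeta z\le1/2$. Let $\Lambda$ denote the common value of $\Lambda_\pm$ on the sets $\mathcal E(x,k)$ and $\mathcal E(x)$.

Give each bundle an independent uniform *time* in $[0,1]$, and run the following simulation. On the $i$-th query $x_i$, explore the region $[0,\theta_i]\times\mathcal E(x_i)$. Here $\theta_i\le1$ is the largest value for which the previously unexplored part of this region has intensity at most $z$ in the positive case. Record the time and the clue of each newly found bundle. Answer 1 if $\theta_i<1$, or if some clue recorded so far has $\hat\phi_k(x_i)\ne0$. Otherwise answer 0. The same rule is used in both cases.

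The union of the explored regions has intensity at most $Qz$ in the positive case. Hence
$$\theta_i\,\Lambda(\mathcal E(x_i))\le Qz. \tag{8}$$

*The records are close.* Given the past, the data recorded at step $i$ form a Poisson process. Its density at $(\theta,k)$, for $\theta\le\theta_i$, is
$$\Lambda_\pm\{B\in\mathcal E(x_i,k):\ \phi_B(x_j)\ne1\text{ for all }j<i\text{ with }\theta\le\theta_j\}. \tag{9}$$
Call $(\theta,k)$ *plausible* if $\hat\phi_k(x_j)\ne1$ for all these $j$. By Claim 12, the ratio of (9) to $\Lambda(\mathcal E(x_i,k))$ lies in $[1-Q\zeta,1]$ for a plausible pair, and in $[0,Q\zeta]$ otherwise. By (8), the two intensities at this step have $L_1$ distance at most $Q^2\zeta z$. The two complete records therefore have statistical distance at most $Q^3\zeta z$.

*The simulated answers are correct.* In either case, they agree with $f$ unless one of the following events occurs.

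1. Some step has $\theta_i<1$ but finds no bundle. At such a step the new region has intensity $z$ in the positive case, and at least $z-1$ in the negative case. This event has probability at most $eQ\zeta$.
2. After some step $i$, a bundle not yet found has $\phi_B(x_i)=2$. Given the record, these bundles form a Poisson process on the unexplored region. By Item 3 of Claim 12, this event has probability at most $Q\zeta$.
3. A bundle that was found disagrees with its clue on one of the queries.

We bound the third event. By (8), the expected number of implausible pairs recorded is at most $Q^3\zeta z$, and the expected number of all recorded pairs is at most $Q^2z$. The queries are determined by the record. Given the complete record, a bundle with a plausible pair is distributed according to $\Lambda_\pm$ restricted to the set in (9). That set has at least half the mass of $\mathcal E(x_i,k)$. By Item 2 of Claim 12, the bundle disagrees with its clue on some query with probability at most $2Q\zeta$. So the third event has probability at most $3Q^3\zeta z$.

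Each real execution is thus within statistical distance $O(Q^3\zeta z)$ of its simulation, and the two simulations are within $Q^3\zeta z$ of each other. Since $\zeta z=2^{-\Omega(N)}$, the lemma follows. ■

## Further Research

- What is the correct exponent of $\ell$ for constant $\epsilon$? Theorem 2 shows that it is positive, but our construction gives a very small value.
- Is there a constant $C$ for which an $(\ell,\ell^C,\epsilon)$-tester needs only $\mathrm{poly}(\log\ell,1/\epsilon)$ queries? Theorem 2 rules this out for $C\le1+c$. For larger $C$, the question of [PRS01] remains open.
- Our negative instances are not guaranteed to be monotone. Does a polynomial lower bound hold when the tested function is promised to be monotone?
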